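# Feasible directions with nonlinear approximants and infinitely many constraints: short proofs of convergence and of its rate

Claude

*Autonomous unpublished manuscript*

## The problem and an optimality criterion

Consider the program

$$\min\{F(x)\mid x\in S\},\qquad S=\{x\in C\mid f_t(x)\le 0\ \ \forall t\in T\},\tag{P}$$

together with approximants $\Phi(x,\xi)$ of $F(\xi)$ and $\varphi_t(x,\xi)$ of $f_t(\xi)$, given for $x\in S$, $\xi\in C$. Blum and Oettli [1] proved an optimality criterion for P, a convergence theorem for a method of feasible directions, and rate estimates for the convex case. We give shorter proofs of all three, with the same numbering and no additional hypotheses. A single inequality, (2) below, takes care of the inactive constraints, and a single test point replaces the duality argument behind the rates. The references serve only for attribution.

The following is assumed throughout.

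**(A1)** $C\subset\mathbb R^n$ is closed and convex, and $T$ is a compact metric space. The functions $F(x)$, $f_t(x)$, $\Phi(x,\xi)$, $\varphi_t(x,\xi)$ are continuous on $C$, $T\times C$, $S\times C$, $T\times S\times C$, respectively.

The next assumption concerns only the point $\hat x\in S$ under examination.

**(A2)** $\Phi(\hat x,\cdot)$ and all $\varphi_t(\hat x,\cdot)$ are convex. They agree at $\hat x$ with $F$ and $f_t$, and differ from them at $\xi$ by $o(|\xi-\hat x|)$, uniformly in $t$.

Let $\hat T=\{t\in T\mid f_t(\hat x)=0\}$, and fix any $\tilde T$ with $\hat T\subset\tilde T\subset T$. Optimality of $\hat x$ is tested by the system

$$\xi\in C,\qquad \Phi(\hat x,\xi)<F(\hat x),\qquad \varphi_t(\hat x,\xi)<0\quad\forall t\in\tilde T.\tag{1}$$

To treat the objective like a constraint, adjoin to $T$ a new isolated point $0$. Put $I=T\cup\{0\}$ and

$$g_0(x,\xi)=\Phi(x,\xi)-F(x),\qquad g_t(x,\xi)=\varphi_t(x,\xi)\quad(t\in T),$$

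$$H(x,\xi)=\max_{t\in I}g_t(x,\xi),\qquad K(x,\xi)=\max\{F(\xi)-F(x),\ f_t(\xi)\ (t\in T)\}.$$

Both $H$ and $K$ are continuous on $S\times C$, by (A1). The function $K$ comes from Huard's method of centers [2]; the inequality $K(x,\xi)\le0$ says that $\xi\in S$ and $F(\xi)\le F(x)$. Under (A2), $H(\hat x,\xi)-K(\hat x,\xi)=o(|\xi-\hat x|)$.

Suppose that $x\in S$ and that, for all $t\in I$, the function $g_t(x,\cdot)$ is convex and $g_t(x,x)\le0$. Then for $\xi\in C$ and $N\ge0$,

$$H\big(x,\,x+\lambda(\xi-x)\big)\le\lambda\max_{t\in I}\big[g_t(x,\xi)+Ng_t(x,x)\big]\qquad\text{if }\ 0\le\lambda\le\frac1{N+1}.\tag{2}$$

Indeed, convexity bounds $g_t(x,x+\lambda(\xi-x))$ by $\lambda g_t(x,\xi)+(1-\lambda)g_t(x,x)$, and $1-\lambda\ge N\lambda$.

**Lemma 1:** Assume (A2), let $\xi$ solve (1), and put $x_\lambda=\hat x+\lambda(\xi-\hat x)$. Then $H(\hat x,x_\lambda)<0$ and $K(\hat x,x_\lambda)<0$ for all small $\lambda>0$.

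**Proof:** Every $g_t(\hat x,\hat x)$ is nonpositive, and if it vanishes then $g_t(\hat x,\xi)<0$ by (1). So the open sets

$$\{t\in I\mid g_t(\hat x,\xi)+Ng_t(\hat x,\hat x)<0\},\qquad N=1,2,\dots,$$

increase and cover $I$. By compactness, as in Dini's theorem, one of them equals $I$. For this $N$ the maximum in (2) is a negative number $-b$. Hence, for small $\lambda$, we have $H(\hat x,x_\lambda)\le-b\lambda$ and $K(\hat x,x_\lambda)\le-b\lambda+o(\lambda)$. q.e.d.

**Theorem 1:** Assume (A2) at $\hat x\in S$.

a) If $\hat x$ solves P, then (1) is inconsistent.

b) The converse holds if $F$ and all $f_t$ are convex and some $\tilde x\in C$ has $f_t(\tilde x)<0$ for all $t\in T$.

**Proof:** a) By lemma 1, a solution of (1) yields a point of $S$ better than $\hat x$.

b) Suppose $x\in S$ and $F(x)<F(\hat x)$. Moving $x$ slightly towards $\tilde x$ gives a point $y$ with $K(\hat x,y)<0$. The function $K(\hat x,\cdot)$ is convex and vanishes at $\hat x$. So for small $\lambda>0$,

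$$H\big(\hat x,\hat x+\lambda(y-\hat x)\big)\le\lambda K(\hat x,y)+o(\lambda)<0,$$

and (1) is consistent. q.e.d.

## The iteration and its cluster points

The method of [1] extends those of Zoutendijk [3] and of Topkis and Veinott [4]. Choose $\alpha>0$, $\beta>0$ and $x^0\in S$. Given $x^k\in S$, put

$$I^k=\{0\}\cup\{t\in T\mid f_t(x^k)\ge-\alpha\}.$$

Let $\xi^k$ attain the minimum

$$\tau^k=\min\Big\{\max_{t\in I^k}g_t(x^k,\xi)\ \Big|\ \xi\in C,\ |\xi-x^k|\le\beta\Big\},\tag{3}$$

and let $x^{k+1}$ attain

$$\min\{F(x)\mid x\in[x^k,\xi^k]\cap S\}.\tag{4}$$

In both problems a continuous function is minimized over a nonempty compact set. The iterates remain in $S$, and $F(x^k)$ is nonincreasing. Since $I^k\subset I$,

$$\tau^k\le H(x^k,\eta)\qquad\text{whenever }\eta\in C,\ |\eta-x^k|\le\beta.\tag{5}$$

**Theorem 2:** Every cluster point $\hat x$ of $\{x^k\}$ lies in $S$. If (A2) holds at $\hat x$, then (1) is inconsistent.

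**Proof:** The set $S$ is closed, so $\hat x\in S$. By monotonicity, $F(x^k)\ge F(\hat x)$ for all $k$. Since $|\xi^k-x^k|\le\beta$, there is a subsequence with $x^\kappa\to\hat x$ and $\xi^\kappa\to\hat\xi\in C$. Suppose that (1) is consistent.

— Lemma 1 gives $\eta\in C$ with $|\eta-\hat x|<\beta$ and $H(\hat x,\eta)<0$. Fix $t\in\hat T\cup\{0\}$. For large $\kappa$ we have $t\in I^\kappa$ and $|\eta-x^\kappa|\le\beta$, whence

$$g_t(x^\kappa,\xi^\kappa)\le\tau^\kappa\le H(x^\kappa,\eta).$$

In the limit, $g_t(\hat x,\hat\xi)\le H(\hat x,\eta)<0$. Thus $\hat\xi$ solves (1) with $\tilde T=\hat T$.

— Lemma 1 now gives $\lambda\in(0,1]$ with $K(\hat x,\hat x+\lambda(\hat\xi-\hat x))<0$. By continuity, $z=x^\kappa+\lambda(\xi^\kappa-x^\kappa)$ satisfies $K(\hat x,z)<0$ for large $\kappa$. Then $z$ competes in (4), so $F(x^{\kappa+1})\le F(z)<F(\hat x)$, a contradiction. q.e.d.

Passing to a limit direction and then contradicting the line search is the classical plan, followed also in [1]. Here the limit is taken one index at a time. This makes unnecessary both the uniform inclusion of the active sets and the comparison of three maximum functions used in [1].

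All our proofs remain valid if $I^k$ is replaced by $I$. If $C$ is compact, taking $\beta>\operatorname{diam}C$ removes the bound on $|\xi-x^k|$ from (3).

## Estimates for the rate of convergence

In this section (A2) is not needed. Besides (A1) we assume

**(A3)** $F$, $f_t$, $\Phi(x,\cdot)$, $\varphi_t(x,\cdot)$ are convex, and $\Phi(x,x)=F(x)$, $\varphi_t(x,x)=f_t(x)$, for all $x\in S$, $t\in T$. The set $S_0=\{x\in S\mid F(x)\le F(x^0)\}$ is bounded. Some $\tilde x\in C$ has $f_t(\tilde x)<0$ for all $t\in T$.

Then (2) holds at every $x\in S$, the function $K(x,\cdot)$ is convex with $K(x,x)=0$, and $\tau^k\le0$. The compact set $S_0$ contains all iterates and a solution $x^*$ of P. We write

$$\delta^k=F(x^k)-F(x^*),\qquad d_k=|\xi^k-x^k|.$$

Conditions (i)–(v) below are meant for all $x\in S$, $\xi\in C$, $t\in T$. Within the proofs, $k$ is fixed and $x,\tau,\delta,d$ stand for $x^k,\tau^k,\delta^k,d_k$. No constant depends on $k$.

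**Lemma 2:** Let $\mu\ge0$ and $0<m\le1$ be such that

(i) $\Phi(x,\xi)-\mu|\xi-x|^2$ is convex in $\xi$;

(ii) $\varphi_t(x,\xi)\le f_t(\xi)+\mu|\xi-x|^2$;

(iii) $\Phi(x,\xi)\le F(\xi)+(1-m)\mu|\xi-x|^2$.

Then there is $c>0$ with $\tau^k\le-c\,\delta^k$ for all $k$.

**Proof:** Choose $\sigma>0$ with $f_t(\tilde x)\le-\sigma$ for all $t$, and $R>\operatorname{diam}S_0$. Put $D=F(\tilde x)-F(x^*)\ge0$, $L=D+\sigma+\delta^0$ and $a=\sigma/L\le1$.

— Let $y=x^*+(\delta/L)(\tilde x-x^*)$. By convexity,

$$f_t(y)\le-a\delta,\qquad F(y)-F(x)\le(D/L-1)\,\delta\le-a\delta.$$

Thus $K(x,y)\le-a\delta$. In particular $y\in S_0$, so $r=|y-x|\le R$.

— The midpoint $w$ of $[x,y]$ lies in $S$. Apply (i) and then (iii) to $\Phi(w,\cdot)$, and use $F(y)\le F(x)$:

$$F(x^*)\le F(w)=\Phi(w,w)\le\tfrac12\Phi(w,x)+\tfrac12\Phi(w,y)-\tfrac14\mu r^2\le F(x)-\tfrac14m\mu r^2.$$

Hence $\mu r^2\le4\delta/m$.

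— Put $s=\min\{am/8,\ \beta/R\}$ and use $\eta=x+s(y-x)$ in (5). By (ii), (iii) and the convexity of $K(x,\cdot)$,

$$\tau\le H(x,\eta)\le K(x,\eta)+\mu s^2r^2\le-sa\delta+4s^2\delta/m\le-\tfrac12sa\,\delta.$$

So $c=sa/2$ will do. q.e.d.

In [1] this estimate requires a parametric value function, Kuhn–Tucker multipliers for (3), and a limiting argument, based on theorems 1 and 2, that keeps one multiplier away from zero. The two devices combined here instead are familiar separately. For the displacement towards a strictly feasible point, see [5] and [6, §3.2]. For testing a model on the segment towards a better point, see [7].

**Lemma 3:** Let $M>0$ be such that

(iv) $F(\xi)\le\Phi(x,\xi)+M|\xi-x|^2$ and $f_t(\xi)\le\varphi_t(x,\xi)+M|\xi-x|^2$.

Then there is $\lambda_0\in(0,1]$ such that, for all $k$,

$$\delta^{k+1}\le\delta^k+\tfrac12\lambda\tau^k\qquad\text{whenever }\ 0\le\lambda\le\lambda_0\ \text{ and }\ 2M\lambda d_k^2\le-\tau^k.$$

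**Proof:** Let $B>0$ bound $|g_t(u,\xi)|$ on the compact set given by $t\in I$, $u\in S_0$, $\xi\in C$, $|\xi-u|\le\beta$. Use (2) with $\xi=\xi^k$ and $N=2B/\alpha$, and put $\lambda_0=1/(N+1)$.

For $t\in I^k$ the bracket in (2) is at most $\tau$. For $t\notin I^k$ it is at most $B-N\alpha=-B\le\tau$. So by (iv), the point $x_\lambda=x+\lambda(\xi^k-x)$ satisfies

$$K(x,x_\lambda)\le\lambda\tau+M\lambda^2d^2\qquad(0\le\lambda\le\lambda_0).\tag{6}$$

If $2M\lambda d^2\le-\tau$, the right side is at most $\lambda\tau/2\le0$. Then $x_\lambda$ competes in (4), and $F(x^{k+1})\le F(x_\lambda)\le F(x)+\lambda\tau/2$. q.e.d.

This is the usual step length estimate; compare [1, lemma 4]. In the present form it gives both rates, and only the bound on $d_k$ differs.

**Theorem 3:** Assume (A1), (A3) and (i)–(iv).

a) There is $\rho>0$ with $\delta^{k+1}\le(1-\rho\delta^k)\,\delta^k$ for all $k$.

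b) Suppose also that, for some $\nu>0$,

(v) $\Phi(x,\xi)-\nu|\xi-x|^2$ and $\varphi_t(x,\xi)-\nu|\xi-x|^2$ are convex in $\xi$.

Then there is $\rho>0$ with $\delta^{k+1}\le(1-\rho)\,\delta^k$ for all $k$.

**Proof:** By lemma 2, every $\lambda$ allowed in lemma 3 gives $\delta^{k+1}\le(1-c\lambda/2)\,\delta$.

a) Since $d\le\beta$, $\delta\le\delta^0$ and $c\delta\le-\tau$, we may take $\lambda=\gamma\delta$ with

$$\gamma=\min\Big\{\frac{\lambda_0}{1+\delta^0},\ \frac{c}{2M\beta^2}\Big\}.$$

b) The midpoint of $[x,\xi^k]$ competes in (3), so (v) gives $\tau\le\tau/2-\nu d^2/4$. Thus $\nu d^2\le-2\tau$, and we may take $\lambda=\min\{\lambda_0,\ \nu/(4M)\}$. q.e.d.

This completes the proofs of the three theorems of [1]. A few more lines give an improvement of b).

**Supplement:** The conclusion of theorem 3b) remains true if (v) is required of $\Phi$ only. In particular, it holds under (A1), (A3) and (i)–(iv) whenever $\mu>0$.

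**Proof:** Take $\sigma$ and $D$ from the proof of lemma 2. Let $0<\lambda\le\lambda_0$ and $q=M\lambda^2d^2$. By (6), $f_t(x_\lambda)\le q$ for all $t$. By (iv), condition (v) for $\Phi$, and $g_0(x,\xi^k)\le0$,

$$F(x_\lambda)-F(x^*)\le\delta+q-\nu\lambda(1-\lambda)d^2.$$

The point $(\sigma x_\lambda+q\tilde x)/(\sigma+q)$ lies in $S$, so convexity of $F$ gives $F(x_\lambda)-F(x^*)\ge-qD/\sigma$. Together these yield

$$\lambda\big[\nu(1-\lambda)-M\lambda(1+D/\sigma)\big]\,d^2\le\delta.$$

Fix $\lambda$ so small that the bracket is positive. Then $d^2\le E\delta\le-E\tau/c$ for a constant $E>0$. Lemma 3 therefore allows the constant step $\min\{\lambda_0,\ c/(2ME)\}$, and we conclude as in theorem 3. q.e.d.

Linear rates for particular first-order methods of this kind were obtained by Pironneau and Polak [8] and, for semi-infinite constraints, by Polak and He [9]. A recent variant with infeasible starts, for finitely many smooth constraints, is analysed in [10].
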